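\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\FC}{\mathrm{FC}}
\newcommand{\TS}{\mathrm{TS}}
\DeclareMathOperator{\artanh}{artanh}

\title{Optimal Temperature Bounds for Focal Calibration\\ with Any Number of Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The focal loss is a proper loss composed with a fixed transformation of the predicted probabilities, the focal calibration map. For two classes, Komisarenko and Kull bounded this map between two temperature scaling maps. For more classes, they stated that it raises confidence. We determine the best possible pair of temperatures for every number of classes $n$ and every focal parameter $\gamma>0$. First, we solve the binary problem. Its answer is a rational function of $\gamma$ up to an explicit transition point $\gamma_*\approx5.635$. Secondly, we prove optimal multiclass bounds in the majorization order, and show that computing them takes at most two one-dimensional minimizations, whatever the number of classes. Thirdly, we show that for $n\ge3$ the map never lowers confidence if and only if $1+\gamma\frac{\log(n-1)}{n-2}\le(\frac{n-1}{n-2})^{\gamma}$. This corrects the earlier statement, replaces a known sufficient condition on $\gamma$ of order $n\log n$ by the exact threshold, which is of order $n\log\log n$, and leads to a proof of the three-class conjecture of Shah, Cardone and Dytso.
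\end{abstract}

\section{Introduction}

Decisions based on a classifier often depend on how sure the classifier is, and not only on the class it selects. Neural networks trained with cross-entropy tend to overstate their confidence on new data. The usual remedy is temperature scaling \cite{guo}, which multiplies all logits by an inverse temperature $\beta=1/T$. Its effect is well understood: a larger $\beta$ makes every prediction more concentrated in the sense of majorization \cite{moa,mattei}.

Another remedy is to train with the focal loss \cite{lin,mukhoti}. This loss is not proper, but the true class probabilities can be recovered from its minimizer by an explicit map, found by Charoenphakdee et al.\ \cite{char}. Using the theory of composite losses \cite{reid}, Komisarenko and Kull \cite{kk} wrote the focal loss as a proper loss applied after this map. They explained the good calibration of focal training by the resemblance of the map to temperature scaling with $T<1$.

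This resemblance has been quantified only in part. With two classes, the known bounds \cite{kk,shah} leave a gap to the numerically observed ones. With more classes, the comparison with temperature scaling in \cite{kk} is a numerical fit in three and four dimensions. We ask exactly which temperatures bound the focal calibration map, and make three contributions.

\begin{itemize}
\item For two classes, the best previous lower bound on the inverse temperature is $\gamma+1-\min\{1,\frac12\log(1+\gamma)\}$, obtained by combining \cite{kk} and \cite{shah}. We find the optimal bound, which is strictly larger for every $\gamma>0$. It equals $\gamma+1-\frac{(2\log2-1)\gamma}{1+\gamma\log2}$ precisely when $\gamma\le\gamma_*\approx 5.635$ (Proposition~\ref{p:binary}).
\item Our main result (Proposition~\ref{p:multi}) gives the optimal lower and upper temperatures for every $n$ and $\gamma$. The bounds hold for the total probability of the $j$ most likely classes, for all $j$ at once, and they cannot be improved even for $j=1$.
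\item We find all pairs $(n,\gamma)$ for which focal calibration is confidence-raising (Proposition~\ref{p:raise}). They are also the pairs for which the focal minimizer always overestimates the rarest class of a non-uniform distribution. The case $n=3$ proves Conjecture~1 of \cite{shah}.
\end{itemize}

\section{Focal loss and its calibration map}

Throughout, $\gamma>0$, logarithms are natural, and $\Delta^n$ is the set of probability vectors with $n$ coordinates. The focal loss charges $\ell(x)=-(1-x)^\gamma\log x$ when the true class receives probability $x$. For $0<x<1$ put
\[
a(x)=\frac{-x\log x}{1-x},\qquad
w(x)=\frac{1}{(1-x)^\gamma(1+\gamma a(x))},\qquad
h(x)=x\,w(x)=-\frac1{\ell'(x)}.
\]
Focal calibration and temperature scaling are the maps
\[
\FC(q)_i=\frac{h(q_i)}{\sum_k h(q_k)},\qquad
\TS_\beta(q)_i=\frac{q_i^\beta}{\sum_k q_k^\beta}\quad(\beta>0).
\]
We set $h(0)=0$ and let $\FC$ fix the vertices of $\Delta^n$. Both maps are then continuous and preserve the order of the coordinates. If the true class distribution is $p$, the minimizer $q$ of the expected focal loss satisfies $\FC(q)=p$ \cite[Theorem~11]{char}. We use this fact only to interpret our results.

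The \emph{confidence} of $q$ is its largest coordinate $\max q$. We write $q\prec p$, and say that $p$ \emph{majorizes} $q$, if for every $j$ the $j$ largest coordinates of $p$ sum to at least as much as those of $q$. In that case $p$ has at least the confidence and at most the entropy of $q$ \cite{moa}.

Charoenphakdee et al.\ \cite[Theorem~8]{char} showed that $\FC$ raises confidences above one threshold and lowers confidences below a smaller one, except at vectors that are uniform on their support. Shah, Cardone and Dytso \cite{shah} proved that $\FC$ never lowers confidence if $n=3$, or if $(1+\gamma)(1-1/n)^\gamma<1$ (their Propositions~12 and~15). They also studied \emph{over-suppression}, where the minimizer gives the rarest class no more than its true probability. They gave sufficient conditions for its absence, showed that its absence implies $q\prec p$, and found an example with four classes. They conjectured that there is none with three.

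Our analysis rests on the \emph{local inverse temperature} $\eta$ and its averages:
\begin{equation}\label{e:S}
\eta(x)=\frac{xh'(x)}{h(x)},\qquad
S(x,y)=\frac{\log h(x)-\log h(y)}{\log x-\log y},\qquad S(x,x)=\eta(x).
\end{equation}
Thus $S(x,y)$ is the mean of $\eta$ between $x$ and $y$ with respect to $dt/t$. It is the inverse temperature that focal calibration applies to the odds of two classes with probabilities $x$ and $y$. It is known that $1/w$ is unimodal \cite{char,shah}. We need the following two stronger properties.

\begin{proposition}\label{p:shape}
The function $v=\log w$ is strictly convex, with $v(0+)=0$, $v(1-)=\infty$ and a minimizer $\tau\in(0,\frac14)$. The function $\eta$ is positive, is strictly convex on $(0,\tau]$ with $\eta(0+)=\eta(\tau)=1$, and exceeds $1$ on $(\tau,1)$. In particular, $\eta$ has a unique minimizer $\xi=\xi(\gamma)\in(0,\tau)$.
\end{proposition}
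\begin{proof}
See Appendix~\ref{a:shape}, which uses a differential equation for $a$.
\end{proof}

\section{Optimal temperature bounds}

\subsection{Motivation}

Take $\gamma=4$ and two classes. The bound of \cite{kk} places focal calibration between the temperatures $0.2$ and $0.238$, while a numerical search in the same paper lowers the second value to $0.218$. One would like a formula for that number.

Now take $\gamma=1$, so that $1/w(x)=1-x-x\log x$, and let $q=(0.333,0.333,0.333,0.001)$. Then $1/w(0.333)\approx1.033$ and $1/w(0.001)\approx1.006$, so $\FC$ moves probability from the three likely classes to the unlikely one. Proposition~5 of \cite{kk}, which states that $\max\FC(q)\ge\max q$ always, therefore needs an extra hypothesis, as one can also see from \cite[Theorem~8]{char}. Its proof relies on convexity of $h$, which fails because $h(x)/x$ decreases near $0$. A multiclass bound must thus allow temperatures above $1$, and an optimal bound must depend on $n$.

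\subsection{Bounds in the binary case}

Let $\sigma(s)=1/(1+e^{-s})$ and $A(s)=a(\sigma(s))=e^s\log(1+e^{-s})$. For a logit $s$, write $\FC(s)$ for the first coordinate of $\FC(\sigma(s),\sigma(-s))$. From the definition of $h$,
\begin{equation}\label{e:g}
\FC(s)=\sigma\bigl((\gamma+1)s-g(s)\bigr),\qquad g(s)=\log\frac{1+\gamma A(s)}{1+\gamma A(-s)}.
\end{equation}
This form appears in \cite{kk}. Proposition~3 there bounds $\FC$ between the inverse temperatures $\gamma+1-\frac12\log(1+\gamma)$ and $\gamma+1$. Proposition~9 of \cite{shah} is equivalent to the pair $\gamma$ and $\gamma+1$.

Let $\kappa_*\approx0.4437$ be the positive root of
\begin{equation}\label{e:quad}
2(2\log2-1)\kappa^2+(3-4\log2)(3\kappa-2)=0,
\end{equation}
and let $\gamma_*=\kappa_*/(2\log2-1-\kappa_*\log2)\approx5.635$.

\begin{proposition}\label{p:binary}
Let $\kappa(\gamma)=\sup_{s>0}g(s)/s$. For all $s>0$,
\[
\sigma\bigl((\gamma+1-\kappa(\gamma))s\bigr)\le\FC(s)<\sigma\bigl((\gamma+1)s\bigr).
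\]
The inequalities are reversed for $s<0$, and neither constant can be improved. Moreover:
\begin{enumerate}
\item[(i)] If $\gamma\le\gamma_*$, then $\displaystyle\kappa(\gamma)=\frac{(2\log2-1)\gamma}{1+\gamma\log2}$.
\item[(ii)] If $\gamma>\gamma_*$, then $\kappa(\gamma)$ exceeds this expression. The function $g(s)/s$ strictly increases up to a unique maximizer and then strictly decreases.
\item[(iii)] For every $\gamma>0$ we have $\kappa(\gamma)<\min\{1,\frac12\log(1+\gamma)\}$. As $\gamma\to\infty$, we have $1-\kappa(\gamma)\sim\log\log\gamma/\log\gamma$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{a:binary}. A fourth-order differential operator removes both $\gamma$ and the logarithms from the equation $g(s)=cs$, after which its solutions can be counted.
\end{proof}

Table~\ref{t:binary} compares the bounds. For $\gamma=4$, part (i) gives $T=0.2178\ldots$, the value found numerically in \cite{kk}. The other numerical value reported there, $T=0.206$, was obtained on a bounded range of logits. On the whole line, $T=0.2$ is optimal.

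\begin{table}[ht]
\centering
\caption{Lower bounds on the binary inverse temperature. The upper bound is $\gamma+1$.}\label{t:binary}
\medskip
\begin{tabular}{lccccc}
\toprule
$\gamma$ & 1&2&3&4&5\\
\midrule
Shah et al.\ \cite{shah} &1&2&3&4&5\\
Komisarenko and Kull \cite{kk} &1.653&2.451&3.307&4.195&5.104\\
Optimal (Proposition~\ref{p:binary}) &1.772&2.676&3.624&4.590&5.567\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Bounds in the multiclass case}

Consider predictions in which one class has probability $t$ and $N-1$ other classes share the rest equally. The smallest inverse temperature that focal calibration applies to such predictions is
\[
b_N=\inf_{0<t<1}S\Bigl(t,\frac{1-t}{N-1}\Bigr),\qquad N\ge2.
\]
Our main result shows that no other prediction is worse, and that at most two values of $N$ matter.

\begin{proposition}[Main result]\label{p:multi}
Let $n\ge2$ and $\gamma>0$. Put
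\[
N_-=\min\{n,\lfloor1/\xi\rfloor\},\qquad N_+=\min\{n,\lceil1/\xi\rceil\},\qquad
\beta_n=\min\{b_{N_-},b_{N_+}\}.
\]
Then
\[
\TS_{\beta_n}(q)\prec\FC(q)\prec\TS_{\gamma+1}(q)\qquad\text{for all }q\in\Delta^n.
\]
Both constants are optimal, even for the confidence alone. If $\beta>\beta_n$, some $q\in\Delta^n$ has $\max\TS_\beta(q)>\max\FC(q)$. If $\beta<\gamma+1$, some $q\in\Delta^n$ has $\max\TS_\beta(q)<\max\FC(q)$. Furthermore, $\beta_n=\min_{2\le N\le n}b_N$, $\beta_2=\gamma+1-\kappa(\gamma)$, and $\eta(\xi)\le\beta_n\le1$ for $n\ge3$.
\end{proposition}
\begin{proof}
See Appendix~\ref{a:multi}. We first turn any violation of the lower bound into a violation with only two distinct nonzero probabilities. We then deform that one into the family defining $b_{N_-}$ or $b_{N_+}$.
\end{proof}

The upper bound does not depend on $n$. The lower bound is nonincreasing in $n$ and is constant from $n=\lceil1/\xi\rceil$ on. We call its final value $\beta_\infty$. For example, $\gamma=1$ gives $\eta(x)=(1+x)/(1-x-x\log x)$, and $\xi\approx0.0475$ solves $\log\xi+\xi+3=0$. For $n\ge21$ we have $\eta(\xi)\le\beta_n\le\eta(1/21)$, and both ends round to $0.955$.

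For $n\ge3$, the map is confidence-raising exactly when $\beta_n=1$. This condition has an elementary form.

\begin{proposition}\label{p:raise}
For $n\ge3$ and $\gamma>0$ the following are equivalent:
\begin{enumerate}
\item[(a)] $\max\FC(q)\ge\max q$ for all $q\in\Delta^n$;
\item[(b)] $q\prec\FC(q)$ for all $q\in\Delta^n$;
\item[(c)] $\min\FC(q)<\min q$ for all non-uniform $q\in\Delta^n$ with positive coordinates;
\item[(d)] $\displaystyle 1+\gamma\,\frac{\log(n-1)}{n-2}\le\Bigl(\frac{n-1}{n-2}\Bigr)^{\gamma}$.
\end{enumerate}
For $n=3$ they hold for all $\gamma>0$. For $n\ge4$ they hold if and only if $\gamma\ge\gamma_n$, where $\gamma_n$ is the unique positive number giving equality in (d).
\end{proposition}
\begin{proof}
See Appendix~\ref{a:raise}.
\end{proof}

Our last statement describes the size of these constants.

\begin{proposition}\label{p:asym}
We have $\gamma_n\sim n\log\log n$ as $n\to\infty$, and $\beta_\infty\sim2/\sqrt{\log\gamma}$ as $\gamma\to\infty$.
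\end{proposition}
\begin{proof}
See Appendix~\ref{a:asym}.
\end{proof}

\section{Implications of the optimal bounds}

\subsection{Under-confidence of the focal minimizer}

Let $p$ be a non-uniform class distribution with positive coordinates, and let $q$ be its focal minimizer, so that $p=\FC(q)$. Conditions (a)--(c) say that, whatever $p$ is, the minimizer is not overconfident, is majorized by $p$, and overestimates the rarest class. For $n=3$, condition (c) reads $\min p<\min q$, which is Conjecture~1 of \cite{shah}. Proposition~\ref{p:raise} proves it and answers the same question for every larger $n$.

Table~\ref{t:thr} compares $\gamma_n$ with the threshold of \cite[Proposition~15]{shah}, which is sufficient for (a) and grows like $n\log n$. With $10$, $100$ or $200$ classes, as in the experiments of \cite{kk}, the usual values of $\gamma$ lie below $\gamma_n$. Some class distributions then have an overconfident minimizer. This does not affect predictions with confidence above $1/2$, which are under-confident by \cite[Corollary~9]{char}.

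\begin{table}[ht]
\centering
\caption{Rounded values of $\gamma$ beyond which focal calibration never lowers confidence.}\label{t:thr}
\medskip
\begin{tabular}{lccccc}
\toprule
Number of classes &4&5&10&100&200\\
\midrule
Sufficient \cite{shah} &7.4&11.2&34&644&1453\\
Necessary and sufficient ($\gamma_n$) &1.43&3.07&12.8&251&545\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Focal temperature scaling}

The post-hoc method of \cite{kk} applies $\FC$ after temperature scaling. Inverse temperatures multiply under composition, so for a positive focal parameter Proposition~\ref{p:multi} gives
\[
\TS_{\beta_n/T}(q)\prec\FC(\TS_{1/T}(q))\prec\TS_{(\gamma+1)/T}(q).
\]
The confidence, the top-$j$ probability and the entropy of its output therefore lie between those of two ordinary temperature scalings. Since $\TS_{1/T}$ is a bijection of $\Delta^n$, these two temperatures are optimal.

\section{Discussion and conclusions}

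We have determined the narrowest range of temperatures that encloses focal calibration. With two classes, the range of inverse temperatures has width less than $1$ for every $\gamma$. With three or more classes, it contains the whole interval $[1,\gamma+1]$. This agrees with the observation in \cite{kk} that one temperature imitates focal calibration very well in the binary case and less well otherwise. The range extends below $1$ exactly when $n\ge4$ and $\gamma<\gamma_n$.

When $n=2$ and $\gamma>\gamma_*$, or $n\ge4$ and $\gamma<\gamma_n$, our optimal lower constant is given by one-dimensional optimization and not by an elementary formula. The results concern the map itself and exact risk minimizers, so they make no claim about the generalization gap of trained networks. Negative focal parameters, which \cite{kk} also uses for post-hoc calibration, are not covered.

\appendix
\section{Supplementary Material}

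Auxiliary symbols are local to each subsection.

\subsection{Convexity of the local inverse temperature}\label{a:shape}

\begin{proof}[Proof of Proposition~\ref{p:shape}]
\textbf{Step 1: the function $v$.} We have
\[
a(x)=\int_0^1\frac{x\,dt}{t+(1-t)x},\quad
a'(x)=\int_0^1\frac{t\,dt}{(t+(1-t)x)^2},\quad
-a''(x)=\int_0^1\frac{2t(1-t)\,dt}{(t+(1-t)x)^3}.
\]
So $a$ increases from $0$ to $1$, and both $a'$ and $-a''$ are positive and decreasing. By concavity, $xa'\le a$, and $\Lambda(x)=a(x)/x=-\log x/(1-x)$ is decreasing. Put $Q=\gamma/(1+\gamma a)$, so that $Q'=-Q^2a'$. Then
\begin{equation}\label{e:v2}
v'=\frac{\gamma}{1-x}-Qa',\qquad v''=\frac{\gamma}{(1-x)^2}+\rho(x),\qquad \rho=-Qa''+(Qa')^2,
\end{equation}
where $\rho$ is positive and strictly decreasing. Hence $v$ is strictly convex. Clearly $v(0+)=0$, $v'(0+)=-\infty$ and $v(1-)=\infty$, so $v$ has a unique minimizer $\tau\in(0,1)$.

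Direct differentiation gives $a'=(\Lambda-1)/(1-x)$. The inequality $v'\le0$ therefore reads
\begin{equation}\label{e:region}
\Lambda\ge2+\gamma a\qquad\text{on }(0,\tau].
\end{equation}
Since $\Lambda(\frac14)=\frac43\log4<2$, we get $\tau<\frac14$.

Next, $\eta=1+xv'=1+\gamma x/(1-x)-\theta$, where $\theta=xQa'\le\gamma a/(1+\gamma a)<1$. This gives all the claims about $\eta$ except convexity. As $x/(1-x)$ is strictly convex, it remains to show that $\theta''\le0$ on $(0,\tau]$.

\textbf{Step 2: a formula for $\theta''$.} With $\delta=-xa''/a'$,
\begin{equation}\label{e:theta}
\theta''=Q\,(2a''+xa''')-(Qa')^2\,(2-2\theta-3\delta).
\end{equation}
Differentiating the identity $x(1-x)a'=a-x$ twice gives $x(1-x)a''=2xa'-1$ and $(1-x)(2a''+xa''')=2a'+(1+2x)a''$. It follows that
\[
\delta=\frac{1+x-2a}{(1-x)(\Lambda-1)},\qquad
2a''+xa'''=\frac{(4+2x)a-1-5x}{x(1-x)^3}.
\]

\textbf{Step 3: the first bracket of \eqref{e:theta} is nonpositive.} We use the classical Pad\'e bound $\log(1+y)\le y(6+y)/(6+4y)$ for $y\ge0$. It holds because the right side minus the left side vanishes at $0$ and has derivative $y^3/((1+y)(3+2y)^2)$. With $y=(1-x)/x$ it gives $a=\log(1+y)/y\le(1+5x)/(4+2x)$, as needed.

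\textbf{Step 4: the second bracket is nonnegative on $(0,\tau]$.} By \eqref{e:region}, $\Lambda>2$ and
\[
\theta=\frac{\gamma a}{1+\gamma a}\cdot\frac{\Lambda-1}{\Lambda(1-x)}\le\frac{\Lambda-2}{\Lambda(1-x)}.
\]
Using $x\Lambda=a$, we obtain
\[
2-2\theta-3\delta\ge\frac{2(2-a)}{\Lambda(1-x)}-\frac{3(1+x-2a)}{(1-x)(\Lambda-1)}
=\frac{a(4\Lambda-1)-(4-\Lambda)}{(1-x)\Lambda(\Lambda-1)}.
\]
This is positive if $\Lambda\ge4$. Suppose that $2<\Lambda<4$. From $\log x=a-\Lambda$ we get $a=\Lambda e^{a-\Lambda}\ge\Lambda e^{-\Lambda}(1+a)$, that is, $a\ge\Lambda/(e^\Lambda-\Lambda)$. So it suffices to show $\Lambda(4\Lambda-1)\ge(4-\Lambda)(e^\Lambda-\Lambda)$, which is equivalent to
\[
3(\Lambda+1)\ge(4-\Lambda)e^\Lambda/\Lambda.
\]
The right side has logarithmic derivative $1-4/(\Lambda(4-\Lambda))\le0$, so it is at most $e^2$. The left side exceeds $9>e^2$.
\end{proof}

\subsection{Optimal bounds for two classes}\label{a:binary}

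Say that $f$ has \emph{type $(-,+)$} if, for some $s_0\in[0,\infty]$, it is negative on $(0,s_0)$ and positive on $(s_0,\infty)$. Say that $f$ is \emph{valley-shaped} if, for some $s_0\in[0,\infty]$, it strictly decreases on $(0,s_0)$ and strictly increases on $(s_0,\infty)$. The first lemma is a case of the classical variation-diminishing principle \cite{karlin}.

\begin{lemma}\label{l:sign}
Let $\mu>0$ and let $f$ be smooth on $[0,\infty)$ with $f(0)=0$. If $f''-\mu^2f$ has type $(-,+)$, then $f(s)/\sinh(\mu s)$ is valley-shaped.
\end{lemma}
\begin{proof}
The function $U=f'\sinh(\mu s)-\mu f\cosh(\mu s)$ satisfies $U(0)=0$ and $U'=(f''-\mu^2f)\sinh(\mu s)$. So $U$ has type $(-,+)$. The derivative of $f/\sinh(\mu s)$ is $U/\sinh^2(\mu s)$.
\end{proof}

\begin{lemma}\label{l:W}
Let $0<c<1$ and $t=\tanh(s/2)$. Then the following function has type $(-,+)$:
\[
W(s)=\tfrac12(3t^2-1)-c(1-c)+(1-2c)\,t\coth(cs/2).
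\]
\end{lemma}
\begin{proof}
The function $Y(t)=ct\coth(c\artanh t)$ is even and analytic in the disc $|t|<1$, because $|\operatorname{Im}\artanh t|<\pi/4$ there. It satisfies $Y(0)=1$ and $(1-t^2)(tY'-Y)=c^2t^2-Y^2$. Write $Y=1-\sum_{j\ge1}d_jt^{2j}$. Comparing coefficients gives $3d_1=1-c^2$ and
\[
(2j+1)d_j=(2j-3)d_{j-1}+\sum_{i=1}^{j-1}d_id_{j-i}\qquad(j\ge2).
\]
All $d_j$ are therefore positive, and $Y$ is a decreasing, strictly concave function of $t^2\in(0,1)$. The last term of $W$ is $(1-2c)Y/c$. As a function of $t^2$, $W$ is thus strictly increasing if $c\ge\frac12$ and strictly concave if $c<\frac12$. Its limit as $t\to1$ is $(1-c)(2-c)>0$. In both cases, once $W$ is nonnegative it is positive from then on.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:binary}]
\textbf{Step 1: basic properties.} Let $r(s)=g(s)/s$. The function $A$ is increasing, with $0<A<1$ and $A'=A-\sigma$. Hence $A'/A<1-\sigma$, and
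\begin{equation}\label{e:gprime}
0<g'(s)=\frac{\gamma A'(s)}{1+\gamma A(s)}+\frac{\gamma A'(-s)}{1+\gamma A(-s)}
<\frac{A'(s)}{A(s)}+\frac{A'(-s)}{A(-s)}<1.
\end{equation}
Also, $g$ is odd and bounded. So $r$ extends continuously to $[0,\infty)$, takes values in $(0,1)$, and tends to $0$ at infinity. Thus $\inf r=0$ and $\sup r=\kappa(\gamma)<1$. By \eqref{e:g}, this gives the two bounds and their optimality.

\textbf{Step 2: $r$ is strictly quasi-concave.} Fix $c\in(0,1)$. Put $k=c/2$, $\mu=1-k$, $D=d/ds$, and
\[
B(s)=e^{-ks}(1+\gamma A(s)),\qquad \Phi(s)=B(-s)-B(s),\qquad \Psi=(D^2-k^2)\Phi.
\]
Both $\Phi$ and $\Psi$ are odd, and for $s>0$ the sign of $\Phi(s)$ is that of $c-r(s)$. Since $D(D-1)(1+\gamma A)=-\gamma\sigma'$,
\begin{align*}
(D^2-\mu^2)(D^2-k^2)B&=e^{-ks}(D-c)(D+1-c)D(D-1)(1+\gamma A)\\
&=-\gamma e^{-ks}\bigl(\sigma'''+(1-2c)\sigma''-c(1-c)\sigma'\bigr).
\end{align*}
With $t=\tanh(s/2)$ we have $\sigma''=-t\sigma'$ and $\sigma'''=\frac12(3t^2-1)\sigma'$. The function $\sigma'$ is even, and the operator on the left commutes with $s\mapsto-s$. Therefore
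\[
(D^2-\mu^2)(-\Psi)=2\gamma\,\sigma'(s)\sinh(ks)\,W(s).
\]
By Lemmas~\ref{l:sign} and~\ref{l:W}, $-\Psi/\sinh(\mu s)$ is valley-shaped. It tends to $0$ at infinity, because $\Psi=O(e^{ks})$ and $k<\mu$. A valley-shaped function with limit $0$ is first positive and then negative, where either part may be empty. So $\Psi$ has type $(-,+)$. Applying Lemma~\ref{l:sign} again shows that $\Phi/\sinh(ks)$ is valley-shaped.

Now let $0<s_1<s_2<s_3$ and take $c=\min\{r(s_1),r(s_3)\}$. Then $\Phi(s_1)\le0$ and $\Phi(s_3)\le0$, so $\Phi(s_2)<0$. This means that
\begin{equation}\label{e:qc}
r(s_2)>\min\{r(s_1),r(s_3)\}.
\end{equation}

\textbf{Step 3: the transition.} From $A'=A-\sigma$ we get $A(0)=\log2$, $A'(0)=\log2-\frac12$ and $A''(0)=A'''(0)=\log2-\frac34$. Put $Q=\gamma/(1+\gamma\log2)$ and $\kappa_0=g'(0)=(2\log2-1)Q$. Then $r(s)=\kappa_0+g'''(0)s^2/6+O(s^4)$, where
\begin{align*}
g'''(0)&=2Q\bigl(A'''(0)-3QA'(0)A''(0)+2Q^2A'(0)^3\bigr)\\
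&=\tfrac14Q\bigl(2(2\log2-1)\kappa_0^2+(3-4\log2)(3\kappa_0-2)\bigr).
\end{align*}
The number $\kappa_0$ increases with $\gamma$ and equals $\kappa_*$ at $\gamma=\gamma_*$. By \eqref{e:quad}, $g'''(0)$ has the sign of $\gamma-\gamma_*$.

Let $\gamma<\gamma_*$, and suppose that $r(s_3)\ge\kappa_0$ for some $s_3>0$. Choose $s_2<s_3$ with $r(s_2)<\kappa_0$, and then $s_1<s_2$ with $r(s_1)>r(s_2)$. This contradicts \eqref{e:qc}, so $\kappa(\gamma)=\kappa_0$. For each fixed $s$, the inequality $r(s)\le\kappa_0$ extends to $\gamma=\gamma_*$ by continuity. This proves (i).

If $\gamma>\gamma_*$, then $r>\kappa_0$ just to the right of $0$, so $r$ attains its maximum in $(0,\infty)$. Now \eqref{e:qc} gives (ii).

\textbf{Step 4: comparison with the earlier bounds.} We already know that $\kappa<1$. For $\gamma\le\gamma_*$, part (i) gives $\kappa<\gamma/(2+\gamma)\le\frac12\log(1+\gamma)$. By \eqref{e:gprime}, $\kappa(\gamma)/\gamma$ is nonincreasing. So for $\gamma_*\le\gamma\le7$ we have $\kappa\le7\kappa_*/\gamma_*<0.6<\frac12\log(1+\gamma)$. For $\gamma\ge7$ we have $\kappa<1<\frac12\log(1+\gamma)$.

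\textbf{Step 5: large $\gamma$.} Put $\Gamma=\log\gamma$. We have
\[
s\,(1-r(s))=\log\frac{e^s+\gamma\log(1+e^s)}{1+\gamma A(s)}.
\]
Taking $s=\Gamma$ gives $1-\kappa\le(1+o(1))\log\Gamma/\Gamma$. For the converse, note that for $\gamma\ge1$ the right side is at least $\max\{\log(s/2),\,s-\Gamma-\log2\}$. Let $s_0=\Gamma+\log(2\Gamma)$. For $s\ge s_0$, the second term gives $1-r(s)\ge\log\Gamma/s_0$. For $6\le s\le s_0$, the first gives $1-r(s)\ge\log(s_0/2)/s_0$, since $\log(s/2)/s$ decreases there. Both bounds are asymptotic to $\log\Gamma/\Gamma$. For $s\le6$, \eqref{e:gprime} bounds $1-r(s)$ below by a positive constant independent of $\gamma$. This completes (iii).
\end{proof}

\subsection{Optimal bounds for any number of classes}\label{a:multi}

We need an inequality for a cubic polynomial. Its proof starts with the standard equal-values argument for functions with one inflection point, which was applied to a different focal loss problem in \cite{dytso}.

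\begin{lemma}\label{l:cubic}
Let $0<r_1<r_2$ and $P(x)=x(x-r_1)(r_2-x)$. Suppose that $u_1,\dots,u_d\ge0$ have sum $m$, and that $br_2\le m\le(b+1)r_1$ for some integer $b\ge0$. Then $\sum_iP(u_i)\le0$.
\end{lemma}
\begin{proof}
On $[0,\infty)$, $P$ is positive only on $(r_1,r_2)$. This settles the case $b=0$. If $b\ge1$, the hypothesis forces $r_2\le2r_1$. Maximize $\sum_iP(u_i)$ over nonnegative vectors with sum $m$, and suppose that the maximum is positive.

At a maximizer, $P'$ takes the same value at all positive coordinates. Since $P'$ is a concave quadratic with vertex $(r_1+r_2)/3\le r_1$, these coordinates take at most two values. If there are two, the smaller lies to the left of the vertex, where $P''>0$. It then occurs only once, because moving two copies apart would increase the sum. So the maximizer consists of $j\ge1$ copies of some $y\in(r_1,r_2)$, at most one coordinate $z\in(0,r_1)$, and zeros. Put $z=0$ if there is no such coordinate.

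From $jr_1<m\le(b+1)r_1$ and $br_2\le m<(j+1)r_2$ we get $j=b$. The bounds on $m=by+z$ now say that $r_1-z\ge b(y-r_1)$ and $z\ge b(r_2-y)\ge r_2-y$. The latter gives $z(r_2-z)-y(r_2-y)=(y-z)(y+z-r_2)\ge0$. Hence
\[
bP(y)\le(r_1-z)\,y(r_2-y)\le(r_1-z)\,z(r_2-z)=-P(z),
\]
which contradicts positivity of the maximum.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:multi}]
For $\beta>0$ put $\psi(x)=h(x)/x^\beta$. Both maps fix the vertices and keep zero coordinates at zero, so we may consider $1>q_1\ge\dots\ge q_d>0$ with $d\le n$. For $1\le j<d$, cross-multiplication shows that $\sum_{i\le j}(\FC(q)_i-\TS_\beta(q)_i)$ has the sign of
\begin{equation}\label{e:cut}
\frac{\sum_{i\le j}q_i^\beta\psi(q_i)}{\sum_{i\le j}q_i^\beta}-\frac{\sum_{i>j}q_i^\beta\psi(q_i)}{\sum_{i>j}q_i^\beta}.
\end{equation}

\textbf{Step 1: the upper bound.} If $x>y>0$ and $x+y\le1$, then $(1-y)/(1-x)\le x/y$. Since $a$ is increasing,
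\[
\frac{h(x)}{h(y)}=\frac xy\Bigl(\frac{1-y}{1-x}\Bigr)^{\gamma}\,\frac{1+\gamma a(y)}{1+\gamma a(x)}<\Bigl(\frac xy\Bigr)^{\gamma+1}.
\]
For $\beta=\gamma+1$ we thus have $\psi(q_1)\le\dots\le\psi(q_d)$, and \eqref{e:cut} is nonpositive.

\textbf{Step 2: optimality.} Suppose that the nonzero coordinates of $q$ take exactly two values $x>y$. By \eqref{e:cut}, $\max\FC(q)-\max\TS_\beta(q)$ has the sign of $\psi(x)-\psi(y)$, which is that of $S(x,y)-\beta$. So the lower bound on the confidence fails for some $q\in\Delta^n$ whenever $\beta>b_N$ for some $2\le N\le n$. By \eqref{e:g}, $S(\sigma(s),\sigma(-s))=\gamma+1-g(s)/s$, which tends to $\gamma+1$ as $s\to\infty$. So the upper bound on the confidence fails whenever $\beta<\gamma+1$. The same identity gives $b_2=\gamma+1-\kappa(\gamma)$.

Recall that $1/\xi>4$. If $n=2$, then $N_\pm=2$ and we are done. If $n\ge3$, then $N_\pm\ge3$. For $N\ge3$ we have $S(t,\frac{1-t}{N-1})\to1$ as $t\to0$. Together with $S\ge\eta(\xi)$, this gives $0<\eta(\xi)\le\beta_n\le1$.

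It remains to prove the lower bound for $n\ge3$; the identity $\beta_n=\min_{N\le n}b_N$ then follows from this step. By continuity it suffices to treat $0<\beta<\beta_n$, so that $\beta<1$. Suppose that \eqref{e:cut} is negative for some $q$ and $j$. We will deduce that $\beta_n<\beta$, a contradiction.

\textbf{Step 3: splitting the coordinates.} Choose $\lambda>0$ strictly between the two fractions in \eqref{e:cut}, and put $F(x)=x^\beta(\psi(x)-\lambda)$. Then
\begin{equation}\label{e:split0}
\sum_{i\le j}F(q_i)<0<\sum_{i>j}F(q_i).
\end{equation}
In particular, there are a coordinate $x^*$ in the first sum and a coordinate $y^*<x^*$ in the second with $\psi(x^*)<\lambda<\psi(y^*)$.

We have $x\psi'/\psi=\eta-\beta$, $\psi(0+)=0$ and $\psi(1-)=\infty$. As $\psi$ is not increasing, Proposition~\ref{p:shape} shows that $\eta-\beta$ has exactly two zeros $x_1,x_2$, with $x_1<\xi<x_2<\tau$. The function $\psi$ strictly increases on $(0,x_1]$ and on $[x_2,1)$, and strictly decreases on $[x_1,x_2]$. It follows that $y^*<x_2$ and $x^*>x_1$, and so $\psi(x_2)<\lambda<\psi(x_1)$. Thus $F$ has exactly three zeros in $(0,1)$, which satisfy
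\[
r_1<x_1<r_2<x_2<r_3.
\]
The signs of $F$ on the four resulting intervals are $-,+,-,+$. Also, $y^*\in(r_1,r_2)$ and $x^*\in(r_2,r_3)$.

Every coordinate in the first sum of \eqref{e:split0} is at least $y^*$, so those that are at most $r_2$ have $F\ge0$. Every coordinate in the second sum is at most $x^*$, so those above $r_2$ have $F<0$. Moving these coordinates to the other sum preserves both inequalities. With $I=\{i:q_i>r_2\}$ and $J=\{i:q_i\le r_2\}$, we get
\begin{equation}\label{e:split}
\sum_{i\in I}F(q_i)<0<\sum_{i\in J}F(q_i).
\end{equation}

\textbf{Step 4: the mean $\bar x$ of $(q_i)_{i\in I}$ lies in $(r_2,r_3)$.} The derivative of $\psi$ with respect to the variable $x^{1-\beta}$ is $w(\eta-\beta)/(1-\beta)$. We claim that it is nondecreasing on $[x_2,1)$. On $(x_2,\tau]$,
\[
w(x)(\eta(x)-\beta)=h(x)\cdot\frac{\eta(x)-\eta(x_2)}{x-x_2}\cdot\Bigl(1-\frac{x_2}{x}\Bigr)
\]
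is a product of positive increasing functions, by convexity of $\eta$. On $[\tau,1)$ it equals $(1-\beta)w+xw'$, and $w=e^v$ is increasing and convex there. This proves the claim.

So on $[x_2,1)$, $\psi$ is a convex function of $x^{1-\beta}$ and lies above its tangent at $x=r_3$:
\[
\psi(x)-\lambda\ge C_0\,(x^{1-\beta}-r_3^{1-\beta}),\qquad C_0>0.
\]
This inequality extends to $[r_2,x_2]$, where its left side decreases and its right side increases. Multiply it by $x^\beta$, sum over $I$, and use concavity of $x^\beta$:
\[
0>\sum_{i\in I}F(q_i)\ge C_0\sum_{i\in I}\bigl(q_i-r_3^{1-\beta}q_i^\beta\bigr)\ge C_0|I|\bigl(\bar x-r_3^{1-\beta}\bar x^\beta\bigr).
\]
Hence $\bar x<r_3$. The inequality $\bar x>r_2$ is clear.

\textbf{Step 5: on $(0,r_2]$, $F$ is at most a positive multiple of the cubic $P$ of Lemma~\ref{l:cubic}.} Let $L$ be the affine function that agrees with $\log$ at $r_1$ and $r_2$. Its slope $\alpha$ is less than $1/r_1$. Put $K(x)=\log x-L(x)$, and
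\[
C=\frac{\eta(r_1)-\beta}{1-\alpha r_1}>0,\qquad Z=\log(\psi/\lambda)-CK.
\]
Then $Z(r_1)=Z(r_2)=0$. The function $xZ'(x)=\eta(x)-\beta-C(1-\alpha x)$ is strictly convex on $(0,r_2]\subset(0,\tau]$. It vanishes at $r_1$ by the choice of $C$, and at a point of $(r_1,r_2)$ by Rolle's theorem. Its signs are therefore $+,-,+$, and so $Z\le0$ on $(0,r_2]$. Letting $x\to0$ in $xZ'(x)>0$ also gives $C\le1-\beta$.

Using $Z\le0$, and then the inequality $e^{\vartheta u}-1\le\vartheta(e^u-1)$ for $\vartheta=C/(1-\beta)\in(0,1]$, we find
\[
\frac{F(x)}{\lambda}\le x^\beta\bigl(e^{CK(x)}-1\bigr)\le\frac{Cx^\beta}{1-\beta}\bigl(e^{(1-\beta)K(x)}-1\bigr)
=Cx\int_{L(x)}^{\log x}e^{-(1-\beta)u}\,du.
\]
For $r_1\le x\le r_2$ we have $\log r_1\le L(x)\le\log x$. For $x<r_1$ we have $\log x<L(x)<\log r_1$. In both cases the oriented integral is at most $r_1^{\beta-1}K(x)$.

Finally, taking second divided differences in $\log x=\int_0^\infty(\frac1{1+u}-\frac1{x+u})\,du$ gives
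\[
K(x)=(x-r_1)(r_2-x)R(x),\qquad R(x)=\int_0^\infty\frac{du}{(u+x)(u+r_1)(u+r_2)}.
\]
As $R$ is positive and decreasing, $K(x)\le R(r_1)(x-r_1)(r_2-x)$ on $(0,r_2]$. Altogether, $F\le\lambda Cr_1^{\beta-1}R(r_1)\,P$ on $(0,r_2]$.

\textbf{Step 6: a violation with two values.} By \eqref{e:split} and Step~5, $\sum_{i\in J}P(q_i)>0$. Let $m=\sum_{i\in J}q_i$, and note that $m<|J|r_2$. Let $k$ be the least integer with $m<kr_2$. Then $1\le k\le|J|$ and $m\ge(k-1)r_2$. Lemma~\ref{l:cubic} with $b=k-1$ rules out $m\le kr_1$. So $\bar y=m/k$ lies in $(r_1,r_2)$, and
\[
|I|\,\bar x+k\,\bar y=1,\qquad N:=|I|+k\le n.
\]

\textbf{Step 7: reduction to $N_-$ or $N_+$.} We join $(\bar x,\bar y)$ to $(\xi,\xi)$ by a path of pairs $(x,y)$ on which $S(x,y)<\beta$. First lower $x$ to $x_2$ if $x>x_2$, and raise $y$ to $x_1$ if $y<x_1$. During these moves the pair stays in $(r_2,r_3)\times(r_1,r_2)$, where $\psi(x)<\lambda<\psi(y)$ and hence $S<\beta$. Then follow the straight segment to $(\xi,\xi)$. Along it, $[y,x]\subset[x_1,x_2]$, and $y<x$ except at the end. So $S<\beta$, because $\eta<\beta$ on $(x_1,x_2)$.

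If $N\le1/\xi$, then $N\le N_-\le1/\xi$. The quantity $(N_--1)x+y$ is at least $|I|\bar x+k\bar y=1$ at the start of the path, and equals $N_-\xi\le1$ at the end. It equals $1$ somewhere, so $b_{N_-}<\beta$.

If $N>1/\xi$, then $N\ge N_+\ge1/\xi$. The quantity $x+(N_+-1)y$ is at most $1$ at the start, and equals $N_+\xi\ge1$ at the end. So $b_{N_+}<\beta$.

In both cases $\beta_n<\beta$, which is the required contradiction.
\end{proof}

\subsection{The exact range of the confidence-raising effect}\label{a:raise}

\begin{proof}[Proof of Proposition~\ref{p:raise}]
Put $k=n-1\ge2$ and $v(0)=0$. Condition (d) says that $v(1/k)\ge0$. Define
\[
d(y)=v\Bigl(\frac{1-y}{k}\Bigr)-v(y),\qquad0\le y\le\frac1n.
\]
Note that $\FC(q)_i=q_iw(q_i)/H$, where $H=\sum_iq_iw(q_i)$.

\textbf{Step 1: if (d) fails, so do (a), (b) and (c).} In this case $d(y)<0$ for small $y>0$. Let $m=(1-y)/k$ and $q=(m,\dots,m,y)$. Then $w(m)<H<w(y)$. So $\FC$ strictly lowers the largest coordinate of $q$ and strictly raises the smallest.

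\textbf{Step 2: (d) implies (c).} Let $0<y<1/n$ and $m=(1-y)/k>y$. By \eqref{e:v2},
\[
d''(y)=\frac{\gamma}{(k-1+y)^2}-\frac{\gamma}{(1-y)^2}+\frac{\rho(m)}{k^2}-\rho(y)<0.
\]
Since $d(0)\ge0$ and $d(1/n)=0$, we get $d(y)>0$, that is, $w(m)>w(y)$. (For $n=3$, the weak form of this inequality is in \cite[Proposition~3]{shah}.) As $w$ is convex, it is increasing on $[m,1)$.

Now let $q$ be non-uniform and positive, with smallest coordinate $q_n=y$. By the Cauchy--Schwarz inequality, $\sum_{i\le k}q_i^2/(1-y)\ge m$. Jensen's inequality gives
\[
\sum_{i\le k}\frac{q_i}{1-y}\,w(q_i)\ge w\Bigl(\frac{\sum_{i\le k}q_i^2}{1-y}\Bigr)\ge w(m)>w(y).
\]
Hence $H>w(y)$ and $\FC(q)_n<y$.

\textbf{Step 3: (c) implies (b), and (b) implies (a).} Let $q$ be non-uniform, positive and sorted in decreasing order. The set $\{x:w(x)<H\}$ is an interval, and by (c) it contains $q_n$. The differences $\FC(q)_i-q_i$ are therefore first nonnegative and then negative. They sum to zero, so all their partial sums are nonnegative. Thus $q\prec\FC(q)$. This extends to all of $\Delta^n$ by continuity, and it contains (a).

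\textbf{Step 4: solving (d).} For $n=3$, (d) reads $1+\gamma\log2\le2^\gamma$, which always holds. For $n\ge4$, the right side of (d) minus the left side is strictly convex in $\gamma$, vanishes at $0$ and tends to infinity. Its derivative at $0$ is $\log\frac{k}{k-1}-\frac{\log k}{k-1}<\frac{1-\log k}{k-1}<0$. So it has exactly one positive zero $\gamma_n$, and for $\gamma>0$ it is nonnegative exactly when $\gamma\ge\gamma_n$.
\end{proof}

\subsection{Growth of the multiclass constants}\label{a:asym}

\begin{proof}[Proof of Proposition~\ref{p:asym}]
Let $\mu=\log\frac{n-1}{n-2}\sim1/n$ and $u=\mu\gamma_n$. Equality in (d) says that
\[
\frac{e^u-1}{u}=\frac{\log(n-1)}{(n-2)\mu}\sim\log n.
\]
Hence $u\sim\log\log n$, which is the first claim.

For the second, Proposition~\ref{p:multi} gives $\min\eta\le\beta_\infty\le b_N\le\eta(1/N)$ for every $N\ge2$. Put $\Gamma=\log\gamma$, $t=\gamma x/(1-x)$ and $M=\log(1/x)=\log(1+\gamma/t)$. Then $\gamma a=tM$ and $\gamma(a-xa')=t(1-a)$, so
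\[
\eta(x)=t+\frac{1+t(1-a)}{1+tM}.
\]
At $x=1/\lceil\gamma\sqrt\Gamma\rceil$ we have $t\sim\Gamma^{-1/2}$ and $M\sim\Gamma$, so $\eta(x)\sim2/\sqrt\Gamma$. This is the upper estimate.

For the lower estimate, let $M_0=\log(1+\gamma\Gamma)\sim\Gamma$. If $t\ge1/\Gamma$, then $M\le M_0$, and the inequality of arithmetic and geometric means gives
\[
\eta\ge t+\frac1{1+tM_0}\ge\frac2{\sqrt{M_0}}-\frac1{M_0}.
\]
If $t\le1/\Gamma$, then $tM\le M_0/\Gamma$, because $tM=\gamma a$ increases with $t$. In that case $\eta\ge1/(1+M_0/\Gamma)$, which tends to $\frac12$. Hence $\min\eta\ge(2-o(1))/\sqrt\Gamma$.
\end{proof}

\end{document}
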